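# The Smallest Tikhonov Parameter that Guarantees Strong Convergence of Discrete Optimal Controls for the Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a tracking problem for the heat equation in a convex polytope, with box constraints and no Tikhonov term. It is discretized by the implicit Euler method with uniform step $\tau$ and linear finite elements on quasi-uniform meshes of size $h$. The controls are piecewise constant or not discretized, and a Tikhonov term with parameter $\lambda\to0$ is added. We prove that the discrete optimal controls converge strongly for every square integrable target if and only if $\liminf\lambda/(\tau+h^2)>0$. Below this threshold, and in particular for $\lambda=0$, every target has an arbitrarily small continuous perturbation for which a subsequence of the discrete controls is asymptotically bang-bang, although the optimal control changes only on a set of small measure. Along this subsequence the error tends to the largest value that weak convergence allows. Hence the bang-bang assumption cannot be removed from the known convergence theorem for $\lambda=0$. We also give a one-dimensional example of nonconvergence with polynomial data on nonuniform meshes.

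**Keywords** Optimal control · Tikhonov regularization · Singular controls · Finite elements · Strong convergence

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $1\le n\le3$, be a bounded open convex polytope, let $0<T<+\infty$, and put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The norm and scalar product of $L^2(Q)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$. A subscript indicates another domain of integration. We study the approximation of the problem

$$\text{(P)}\quad\min_{u\in\mathbb K}\ \frac12\|y_u-y_d\|^2,\qquad \mathbb K=\{u\in L^2(Q):\alpha\le u\le\beta\ \text{a.e.}\},$$

where $y_u$ solves

$$\partial_ty-\Delta y=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega.\tag{1}$$

The following hypotheses are in force in the whole paper.

**Assumption 1** $-\infty<\alpha<\beta<+\infty$, $y_0\in H_0^1(\Omega)$ and $y_d\in L^2(Q)$.

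**Assumption 2** $\{\mathcal T_k\}_{k\ge1}$ is a shape regular, quasi-uniform sequence of simplicial triangulations of $\Omega$ with mesh sizes $h_k$, and $V_k\subset H_0^1(\Omega)$ is the space of continuous piecewise linear functions. The time step is $\tau_k=T/N_k$, and we put $t_m=m\tau_k$ and $I_m=(t_{m-1},t_m]$. Moreover,
$$\varepsilon_k:=\tau_k+h_k^2\to0 .$$

**Assumption 3** $\lambda_k\ge0$ and $\lambda_k\to0$. Either every $\Pi_k$ is the $L^2(Q)$ projection onto the functions that are constant on the prisms $K\times I_m$, $K\in\mathcal T_k$, or every $\Pi_k$ is the identity (the variational discretization of Hinze [6]).

No relation between $\tau_k$ and $h_k$ is required. The discrete state $y_k(u)$ equals $y^m\in V_k$ on $I_m$, where $y^0=y_0$ and

$$(y^m-y^{m-1},v)_\Omega+\tau_k(\nabla y^m,\nabla v)_\Omega=\int_{I_m}(u,v)_\Omega\,dt\quad\forall v\in V_k.\tag{2}$$

This is the scheme of [8, 9]. The discrete problems are

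$$(\mathrm P_k)\quad\min\Big\{\frac12\|y_k(u)-y_d\|^2+\frac{\lambda_k}2\|u\|^2:\ u\in\mathbb K,\ \Pi_ku=u\Big\}.$$

Problem (P) has a unique solution $\bar u$, because $u\mapsto y_u$ is affine and injective. We denote by $u_k$ an arbitrary solution of $(\mathrm P_k)$. It need not be unique if $\lambda_k=0$.

Casas [1, Sect. 4] describes, for semilinear equations, two situations in which discrete optimal controls converge strongly. In the first, the continuous and discrete problems have a fixed positive Tikhonov parameter. In the second, which goes back to Casas and Chrysafinos [2], the parameter is zero and the limit is bang-bang, that is, it takes only the values $\alpha$ and $\beta$. The second argument uses nothing but weak convergence and the constraints. Its quantitative form is

$$\limsup_{k\to\infty}\|u_k-\bar u\|^2\le\int_Q(\beta-\bar u)(\bar u-\alpha)\,dx\,dt;\tag{3}$$

see Lemma 2. Two questions arise. Does the optimality of $u_k$ give anything better than (3)? If not, how large must $\lambda_k$ be to restore strong convergence? We answer both for equation (1).

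**Theorem 1** *If $\liminf_{k\to\infty}\lambda_k/\varepsilon_k>0$, then $u_k\to\bar u$ strongly in $L^p(Q)$ for every $p<+\infty$ and every target $y_d\in L^2(Q)$.*

**Theorem 2** *Assume that $\liminf_{k\to\infty}\lambda_k/\varepsilon_k=0$. Let $y_d^0\in L^2(Q)$ be any target, let $\bar u^0$ be its optimal control, and let $\kappa>0$. Then there exist a target $y_d$, with optimal control $\bar u$, and indices $k_j\to\infty$ such that*
$$y_d-y_d^0\in C(\bar Q),\qquad\|y_d-y_d^0\|_{L^\infty(Q)}\le\kappa,\qquad|\{\bar u\ne\bar u^0\}|\le\kappa,$$
*and, for every choice of the discrete solutions,*

$$|\{\alpha<u_{k_j}<\beta\}|\to0,\qquad\|u_{k_j}-\bar u\|^2\to\int_Q(\beta-\bar u)(\bar u-\alpha)\,dx\,dt.\tag{4}$$

Thus, below the threshold, (3) is attained, and strong convergence can hold for all targets near $y_d^0$ only if $\bar u^0$ is bang-bang.

For instance, take $y_0=y_d^0=0$, $\beta=-\alpha=1$ and $\lambda_k=0$. Then $y_d$ is continuous and the problem belongs to the class studied in [1]. Its optimal control vanishes outside a set of measure $\kappa$, while $|u_{k_j}|\to1$ in measure. This happens for every sequence of meshes in Assumption 2, uniform ones included. The target depends on that sequence.

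Let us compare with earlier work. Error estimates for small or vanishing Tikhonov parameters, and rules that couple the parameter with the mesh, were obtained by Deckelnick and Hinze [4], Wachsmuth [12], and von Daniels and Hinze [3]. Their rates for the controls rely on source conditions or on bounds for the measure of the set where the adjoint state is small. Without such hypotheses, the usual estimate for the variational discretization of the regularized problem is of order $\varepsilon_k/\lambda_k$. It yields convergence when $\lambda_k/\varepsilon_k\to\infty$. The usual estimates for piecewise constant controls contain $h_k$ in place of $h_k^2$. Theorem 1 reaches $\lambda_k=c\,\varepsilon_k$, with any $c>0$, for both discretizations, and Theorem 2 shows that nothing smaller works for all targets.

For ill-posed equations without constraints, the divergence of unregularized least squares approximations is known from Seidman's examples [11]; see also [5]. Theorem 2 is a result of that kind for a prescribed scheme with box constraints. Its proof combines the classical gliding hump method with an aliasing effect: scheme (2) mistakes certain adjoint states, supported very near the faces of the prisms, for waves that fill almost all of $Q$. We do not treat semilinear equations in Theorem 1.

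Section 2 contains the auxiliary results. Theorems 1 and 2 are proved in Sects. 3 and 4. In Sect. 5 we show that, for $\lambda_k=0$, polynomial data do not guarantee even one strongly convergent subsequence.

## 2 Auxiliary Results

### 2.1 Notation and Known Facts

The letter $C$ denotes constants independent of $k$. We write $y_u=y_{u=0}+Su$ and $y_k(u)=y_k(0)+S_ku$, where $S$ and $S_k$ are linear operators in $L^2(Q)$. We set $\mathcal L=-\partial_t-\Delta$ and

$$X=\{\psi\in L^2(0,T;H^2(\Omega)\cap H_0^1(\Omega))\cap H^1(0,T;L^2(\Omega)):\psi(T)=0\},$$

with the norm $\|\psi\|_X=\|\mathcal D\psi\|$, where $\mathcal D\psi=(|\partial_t\psi|^2+|\nabla^2\psi|^2)^{1/2}$. Since $\Omega$ is convex, $\mathcal L:X\to L^2(Q)$ is an isomorphism with inverse $S^*$. The embedding $X\subset L^2(0,T;H_0^1(\Omega))$ is compact. The operator $S$ is bounded from $L^3(Q)$ to $C(\bar Q)$; see [7, Chap. III].

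We use the standard error estimate $\|y_k(u)-y_u\|\le C\varepsilon_k(\|u\|+\|\nabla y_0\|_\Omega)$; see [8, Sects. 4 and 5]. It implies, in the operator norm of $L^2(Q)$,

$$\|S_k-S\|=\|S_k^*-S^*\|\le C\varepsilon_k.\tag{5}$$

The function $S_k^*f$ equals $\varphi^m\in V_k$ on $I_m$, where $\varphi^{N_k+1}=0$ and

$$(\varphi^m-\varphi^{m+1},v)_\Omega+\tau_k(\nabla\varphi^m,\nabla v)_\Omega=\int_{I_m}(f,v)_\Omega\,dt\quad\forall v\in V_k.\tag{6}$$

For $\psi\in X$ we define the normalized error

$$e_k(\psi)=\varepsilon_k^{-1}(S_k^*\mathcal L\psi-\psi),\qquad\text{so that}\quad\|e_k(\psi)\|\le C\|\psi\|_X.\tag{7}$$

Poincaré's inequality on the prisms gives $\|\psi-\Pi_k\psi\|\le C\sqrt{\varepsilon_k}\|\psi\|_X$. By duality,

$$\|Sg\|\le C\sqrt{\varepsilon_k}\,\|g\|\quad\text{if }\Pi_kg=0.\tag{8}$$

A control $\bar u\in\mathbb K$ with state $\bar y$ solves (P) if and only if $\bar\varphi=S^*(\bar y-y_d)$ satisfies

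$$\bar u=\alpha\ \text{ a.e. in }\{\bar\varphi>0\},\qquad\bar u=\beta\ \text{ a.e. in }\{\bar\varphi<0\}.\tag{9}$$

We put
$$w_k=u_k-\Pi_k\bar u,\qquad z_k=y_k(u_k)-\bar y .$$
The discrete adjoint state is

$$\varphi_k=S_k^*(y_k(u_k)-y_d)=\bar\varphi+\varepsilon_ke_k(\bar\varphi)+S_k^*z_k,\tag{10}$$

and the optimality condition for $(\mathrm P_k)$ reads

$$(\Pi_k\varphi_k+\lambda_ku_k)(s-u_k)\ge0\quad\forall s\in[\alpha,\beta],\ \text{a.e. in }Q.\tag{11}$$

With $\mu=\max\{|\alpha|,|\beta|\}$, it follows that

$$u_k=\alpha\ \text{ where }\Pi_k\varphi_k>\mu\lambda_k,\qquad u_k=\beta\ \text{ where }\Pi_k\varphi_k<-\mu\lambda_k.\tag{12}$$

Two elementary facts will also be needed. First, let $Z=K\times I\subset Q$, where $K$ is a cube or a shape regular simplex of size $\ell$ and $I$ is an interval. For $\psi\in X$ there is an affine function $a_Z$ of $x$ with

$$\|\psi-a_Z\|_Z\le C(\ell^2+|I|)\|\mathcal D\psi\|_Z.\tag{13}$$

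To see this, average in time and apply the Bramble–Hilbert lemma.

Second, let $\mathcal F$ be a finite dimensional normed space of real analytic functions on $\mathbb R^{n+1}$, and let $\hat Z$ be a bounded measurable set. Then

$$\omega(\theta):=\sup_{g\in\mathcal F\setminus\{0\}}\big|\{z\in\hat Z:|g(z)|\le\theta\|g\|_{\mathcal F}\}\big|\to0\quad\text{as }\theta\to0.\tag{14}$$

Indeed, the unit sphere of $\mathcal F$ is compact, and the zero set of each of its elements has measure zero.

By an *$\ell$-cell* we mean a cell of the grid in $\mathbb R^{n+1}$ with vertices in $\ell\mathbb Z^n\times\ell^2\mathbb Z$.

### 2.2 Weak Convergence

The first lemma shows that projecting the optimal control costs only $O(\varepsilon_k)$, however irregular its switching set is.

**Lemma 1** *Let $\psi\in X$ and $u\in\mathbb K$ satisfy $u=\alpha$ a.e. in $\{\psi>0\}$ and $u=\beta$ a.e. in $\{\psi<0\}$. Then $\psi(\Pi_ku-u)\ge0$ a.e., and*
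$$(\psi,\Pi_ku-u)\le C\varepsilon_k\|\psi\|_X,$$
*with $C$ independent of $\psi$ and $u$.*

*Proof* Only the piecewise constant case needs a proof. By a Sobolev extension in $x$, a reflection in $t$ and a cutoff, we extend $\psi$ to a compactly supported function with $\|\mathcal D\psi\|_{L^1(\mathbb R^{n+1})}\le C\|\psi\|_X$. We extend $u$ with values in $[\alpha,\beta]$ so that the sign relation is preserved. Then
$$\psi(z)\big(u(z')-u(z)\big)\ge0\quad\text{for a.a. }z,z'\in\mathbb R^{n+1},$$
which gives the first claim.

Let $B=\{|x|\le h_k,\ |t|\le\tau_k\}$, and let $Af(z)$ be the mean of $f$ over $z+B$. The prism containing $z$ lies in $z+B$ and has measure at least $c|B|$. Since the expression above is nonnegative and $A$ is symmetric,
$$(\psi,\Pi_ku-u)\le C\int_{\mathbb R^{n+1}}\psi\,(Au-u)=C\int_{\mathbb R^{n+1}}(A\psi-\psi)\,u .$$
The first order term in $x$ has mean zero over $B$. Hence Taylor's formula gives $\|A\psi-\psi\|_{L^1}\le C(\tau_k\|\partial_t\psi\|_{L^1}+h_k^2\|\nabla^2\psi\|_{L^1})$, and the estimate follows. □

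**Lemma 2** *We have*

$$\|z_k\|^2\le C(\varepsilon_k+\lambda_k),\qquad\|z_k-Sw_k\|=o(\sqrt{\varepsilon_k}).\tag{15}$$

*The constant does not depend on the choice of $u_k$, and it is uniform for $y_d$ in bounded subsets of $L^2(Q)$. Moreover, $u_k\overset{*}{\rightharpoonup}\bar u$ in $L^\infty(Q)$, and for every measurable $G\subset Q$*

$$\int_G\big[(u_k-\bar u)^2+(\beta-u_k)(u_k-\alpha)\big]\to\int_G(\beta-\bar u)(\bar u-\alpha).\tag{16}$$

*Proof* Let $\rho_k=z_k-S_kw_k=y_k(\Pi_k\bar u)-\bar y$. The error estimate and (8) give
$$\|\rho_k\|\le C\varepsilon_k+C\sqrt{\varepsilon_k}\,\|\Pi_k\bar u-\bar u\|.$$
Together with (5), this proves the second part of (15).

By (9) and Lemma 1, $(\bar\varphi,w_k)\ge(\bar\varphi,\bar u-\Pi_k\bar u)\ge-C\varepsilon_k$. By (11), $(\varphi_k+\lambda_ku_k,w_k)\le0$. Inserting (10), we get $(z_k,z_k-\rho_k)\le C(\varepsilon_k+\lambda_k)$, which proves the first part of (15).

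It follows that $S(u_k-\bar u)\to0$. Since $S$ is injective, $\bar u$ is the only weak\* accumulation point of $\{u_k\}$. Finally, the integrand on the left of (16) is an affine function of $u_k$, so we can pass to the limit. □

### 2.3 The Discretization Error on the Zero Set of the Adjoint State

The zero set of $\bar\varphi$ can have positive measure and empty interior. The next lemma allows us to treat it almost as an open set.

**Lemma 3** *Let $F\subset Q$ be measurable.*

*(a) If $\psi\in X$ vanishes a.e. in $F$, then $\varepsilon_k^{-1}\Pi_k\psi\to0$ in measure on $F$.*

*(b) If $\psi_1,\psi_2\in X$ vanish a.e. in $F$, there exist open sets $O_j\subset Q$ and functions $\eta_j\in C_c^\infty(Q)$ such that $0\le\eta_j\le1$, $\eta_j=1$ in $O_j$, and*
$$|F\setminus O_j|+\|\eta_j\psi_1\|_X+\|\eta_j\psi_2\|_X\to0 .$$

*Proof* Let $\psi\in X$ vanish a.e. in $F$. The derivatives of a Sobolev function vanish a.e. on its zero set. Applying this to $\psi$ and then, for a.e. $t$, to $\nabla\psi(t)$, we get $\mathcal D\psi=0$ a.e. in $F$.

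Let $Z$ be as in (13), with $|Z\cap F|\ge|Z|/2$. Property (14) for affine functions on a reference cell gives $\|a_Z\|_Z\le C\|a_Z\|_{Z\cap F}\le C\|\psi-a_Z\|_Z$. Therefore

$$\|\psi\|_Z\le C(\ell^2+|I|)\|\mathcal D\psi\|_Z.\tag{17}$$

(a) This is trivial if $\Pi_k$ is the identity. Otherwise, (17) shows that $|\Pi_k\psi|^2\le C\varepsilon_k^2\,\Pi_k[(\mathcal D\psi)^2]$ wherever $\Pi_k\chi_F\ge1/2$. The claim follows because $\Pi_k\chi_F\to\chi_F$ and $\Pi_k[(\mathcal D\psi)^2]\to(\mathcal D\psi)^2$ in $L^1(Q)$.

(b) Let $G_\ell$ be the union of the $\ell$-cells $Z\subset Q$ with $|Z\cap F|\ge|Z|/2$. The cell averages of $\chi_F$ converge to $\chi_F$ in $L^1$, so $|G_\ell\triangle F|\to0$ as $\ell\to0$.

Given $\theta\in(0,1)$, take a smooth function with values in $[0,1]$ and compact support in the open unit cell, equal to one on an open set of measure at least $1-\theta$. Let $\eta$ be the sum of its rescaled copies over the cells of $G_\ell$. Then $\eta=1$ on an open set $O$ with $|F\setminus O|\le|F\setminus G_\ell|+\theta|Q|$. From (17) and the interpolation inequality $\|\nabla\psi\|_Z\le C(\ell^{-1}\|\psi\|_Z+\ell\|\nabla^2\psi\|_Z)$ we obtain
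$$\|\eta\psi_i\|_X\le C_\theta\|\mathcal D\psi_i\|_{G_\ell}=C_\theta\|\mathcal D\psi_i\|_{G_\ell\setminus F}\to0\quad\text{as }\ell\to0 .$$
It remains to choose first $\theta$ and then $\ell$ small. □

**Lemma 4** *Let $\psi\in X$ and $E=\{\psi=0\}$. Then $\{e_k(\psi)\}$ is relatively compact in $L^1(E)$. If $A_k$ are the averaging operators associated with finite partitions of $Q$ whose diameters tend to zero, then $A_ke_k(\psi)-e_k(\psi)\to0$ in $L^1(E)$.*

*Proof* *Step 1: A regular function vanishing in a cylinder.* Assume that $\psi\in X\cap C^1([0,T];H^2(\Omega))$ vanishes in $B\times I\Subset Q$, where $B$ is an open ball and $I$ an open interval. We prove compactness in $L^2(B'\times I')$ for smaller balls $B'\Subset B$ and intervals $I'\Subset I$.

Let $R_k$ be the Ritz projection onto $V_k$. It satisfies $\|v-R_kv\|_\Omega\le Ch_k^2\|v\|_{H^2(\Omega)}$ on $H^2(\Omega)\cap H_0^1(\Omega)$. On $I_m$ we define
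$$\tilde\psi_k=R_k\psi(t_{m-1}),\qquad f_k=-R_k\partial_t\psi-\Delta\psi(t_{m-1}).$$
By (6), $\tilde\psi_k=S_k^*f_k$. The functions $g_k=\varepsilon_k^{-1}(\mathcal L\psi-f_k)$ are bounded in $L^2(Q)$, and
$$e_k(\psi)=S_k^*g_k+\varepsilon_k^{-1}\tilde\psi_k\quad\text{in }B\times I .$$
The first term is relatively compact by (5) and the compactness of $S^*$.

For the second term, put $\xi_k(t)=\varepsilon_k^{-1}R_k\psi(t)$. Since $\psi$ and $\partial_t\psi$ vanish in $B\times I$, we have $\|\xi_k(t)\|_B+\|\xi_k'(t)\|_B\le C$ for $t\in I$. Furthermore, $(\nabla\xi_k(t),\nabla v)_\Omega=0$ for all $v\in V_k$ supported in $B$. For such discrete harmonic functions, the interior estimate of Nitsche and Schatz [10] states that
$$\|\xi_k(t)\|_{H^1(B')}\le C\|\xi_k(t)\|_B$$
when $h_k$ is small. By the Arzelà–Ascoli theorem, $\{\xi_k\}$ is relatively compact in $C(\bar I;L^2(B'))$. Finally, $\|\xi_k-\varepsilon_k^{-1}\tilde\psi_k\|_{B'\times I'}\le C\tau_k$ for large $k$.

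*Step 2: A function vanishing in an open set $O$.* Extend $\psi\in X$ by zero for $t>T$ and mollify in time, using only later times. The mollified functions have the regularity required in Step 1 and converge to $\psi$ in $X$. They eventually vanish on any given cylinder compactly contained in $O$. By Step 1 and the uniform bound (7), $\{e_k(\psi)\}$ is relatively compact in $L^2_{\rm loc}(O)$. Being bounded in $L^2(Q)$, it is relatively compact in $L^1(O)$.

*Step 3: The general case.* Take $\eta_j$ and $O_j$ from Lemma 3 with $F=E$, and write
$$\chi_Ee_k(\psi)=\chi_{E\cap O_j}e_k((1-\eta_j)\psi)+\chi_{E\cap O_j}e_k(\eta_j\psi)+\chi_{E\setminus O_j}e_k(\psi).$$
For fixed $j$ the first term is relatively compact in $L^1(Q)$, by Step 2. By (7), the other two tend to zero in $L^1(Q)$ as $j\to\infty$, uniformly in $k$. This proves the compactness.

For the last claim, write $e_k=e_k(\psi)$. The operators $A_k$ converge strongly to the identity in $L^1(Q)$ and in $L^2(Q)$. By compactness, $A_k(\chi_Ee_k)-\chi_Ee_k\to0$ in $L^1(Q)$. In addition,
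$$\int_E|A_k(\chi_{Q\setminus E}\,e_k)|\le\int_{Q\setminus E}|e_k|\,A_k\chi_E\to0.\qquad\square$$

## 3 Strong Convergence at and Above the Threshold

If $\lambda_k$ is of the order of $\varepsilon_k$, the consistency errors in (11) are as large as the Tikhonov term. We show that they have no effect on the set where $\bar u$ lies strictly between the bounds.

*Proof of Theorem 1* For large $k$ we have $\varepsilon_k\le C\lambda_k$. Let $F=\{\alpha<\bar u<\beta\}$. By (9), $\bar\varphi=0$ a.e. in $F$. By Lemma 2, $w_k\overset{*}{\rightharpoonup}0$ in $L^\infty(Q)$ and $w_k\to0$ in $L^2(Q\setminus F)$. Since the controls are uniformly bounded, it suffices to show that every subsequence has a further subsequence along which $w_k\to0$ in $L^2(F)$.

Put $\zeta_k=z_k/\sqrt{\lambda_k}$. By (15), we can assume that

$$\zeta_k\rightharpoonup\zeta\ \text{ in }L^2(Q),\qquad\|\zeta_k-\lambda_k^{-1/2}Sw_k\|\to0.\tag{18}$$

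We set $\phi=S^*\zeta\in X$.

*Step 1: $\phi=0$ a.e. in $F$.* We have $S_k^*\zeta_k\to\phi$ in $L^2(Q)$. Hence (10), (7) and Lemma 3(a) show that $\lambda_k^{-1/2}\Pi_k\varphi_k\to\phi$ in measure on $F$. By (12), $u_k\to\alpha$ in measure on $F\cap\{\phi>0\}$. The weak limit $\bar u$ is larger than $\alpha$ there, so this set has measure zero. The same argument applies to $F\cap\{\phi<0\}$.

*Step 2: A localized estimate.* We claim that every $\eta\in C_c^\infty(Q)$ with $\eta\ge0$ satisfies

$$\limsup_{k\to\infty}\int_Q\eta\,w_k^2\le C\big(\|\eta\bar\varphi\|_X+\|\eta\phi\|_X\big),\tag{19}$$

with $C$ independent of $\eta$. Take $s=\Pi_k\bar u$ in (11), multiply by $\eta/\lambda_k$ and integrate. Put $g_k=\Pi_k(\eta w_k)=w_k\Pi_k\eta$. Using (10) and $(\eta\,\Pi_k\bar u,w_k)\to0$, we get

$$\int_Q\eta\,w_k^2\le-\frac1{\lambda_k}(\bar\varphi,g_k)-\frac{\varepsilon_k}{\lambda_k}(e_k(\bar\varphi),g_k)-\frac1{\lambda_k}(z_k,S_kg_k)+o(1).\tag{20}$$

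For the first term, note that $\bar\varphi(u_k-\bar u)\ge0$, that $\bar\varphi(\Pi_k\bar u-\bar u)\ge0$, and that $\Pi_k\eta\to\eta$ uniformly. Lemma 1, applied to $\eta\bar\varphi$ and to $\bar\varphi$, gives
$$-(\bar\varphi,g_k)\le\int_Q(\Pi_k\eta)\,\bar\varphi\,(\Pi_k\bar u-\bar u)\le C\varepsilon_k\big(\|\eta\bar\varphi\|_X+o(1)\big).$$

The second term tends to zero. On $F$ this follows from Lemma 4 and $g_k\overset{*}{\rightharpoonup}0$. On $Q\setminus F$ it follows from (7) and $g_k\to0$ in $L^2(Q\setminus F)$.

For the third term, observe that $\Pi_k(g_k-\eta w_k)=0$ and $\|g_k-\eta w_k\|=O(\sqrt{\varepsilon_k})$. By (5) and (8), $\|S_kg_k-S(\eta w_k)\|=O(\varepsilon_k)$. For every $f\in L^2(Q)$ we have
$$(f,S(\eta w_k))=(\eta S^*f,w_k)=(\mathcal L(\eta S^*f),Sw_k)=(\eta f+Hf,Sw_k),$$
where $Hf=(\mathcal L\eta)S^*f-2\nabla\eta\cdot\nabla S^*f$. The operator $H$ is compact in $L^2(Q)$. Taking $f=z_k$ and using (18) and $\eta\ge0$, we obtain
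$$\begin{aligned}\liminf_{k\to\infty}\frac1{\lambda_k}(z_k,S_kg_k)&=\liminf_{k\to\infty}\,(\eta\zeta_k+H\zeta_k,\zeta_k)\\&\ge(\eta\zeta+H\zeta,\zeta)=(\mathcal L(\eta\phi),\zeta)\ge-C\|\eta\phi\|_X .\end{aligned}$$
These three estimates and (20) prove (19).

*Step 3: Conclusion.* Both $\bar\varphi$ and $\phi$ vanish a.e. in $F$. With $\eta_j$ and $O_j$ from Lemma 3(b), inequality (19) gives
$$\limsup_{k\to\infty}\int_Fw_k^2\le(\beta-\alpha)^2|F\setminus O_j|+C\big(\|\eta_j\bar\varphi\|_X+\|\eta_j\phi\|_X\big).$$
The right hand side tends to zero as $j\to\infty$. □

## 4 Maximal Oscillation Below the Threshold

In this section we assume that $\liminf\lambda_k/\varepsilon_k=0$. After passing to a subsequence, $\lambda_k/\varepsilon_k\to0$ and one of the following cases holds for all $k$:

- Case I: $\tau_k\le h_k^2$. We set $W(x,t)=\cos(2\pi x_1)$.
- Case II: $\tau_k>h_k^2$. We set $W(x,t)=\cos(2\pi t)$.

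Given $M\ge1$, we put $\ell_k=M\sqrt{\varepsilon_k}$ and $W_k(x,t)=W(x/\ell_k,t/\ell_k^2)$. The next lemma describes the aliasing effect.

**Lemma 5** *Let $M\ge1$, $\nu>0$, and $b\in C_c^\infty(Q)$ with $0\le b\le1$. There exist $\psi_k\in C_c^\infty(Q)$ such that $|\{\psi_k\ne0\}|\le\nu$, $\sup_k\|\mathcal L\psi_k\|_{L^\infty(Q)}<+\infty$, and*

$$\limsup_{k\to\infty}\big\|\varepsilon_k^{-1}\Pi_kS_k^*\mathcal L\psi_k-bW_k\big\|\le\frac CM,\tag{21}$$

*where $C$ is independent of $M$, $\nu$ and $b$.*

*Proof* Let $p_k=\varepsilon_kbW_k$. Differentiation gives $\limsup\|\mathcal Lp_k\|\le C/M^2$. The oscillation of $bW_k$ on a prism is at most $C/M+o(1)$. Hence, by (5), inequality (21) holds with $p_k$ in place of $\psi_k$.

We define $\psi_k=\sigma_kp_k$, where $\sigma_k$ is a smooth cutoff with values in $[0,1]$ that depends on a small number $\theta>0$. We write $g_k=p_k-\psi_k$.

In Case I, $\sigma_k=\sigma_k(x)$ equals one on the boundaries of all simplices and vanishes at distance larger than $\theta h_k$ from them. It satisfies $|\nabla^i\sigma_k|\le C(\theta h_k)^{-i}$ for $i=1,2$. The quantities $|p_k|/h_k^2$, $|\nabla p_k|/h_k$ and $|\mathcal Lp_k|$ are bounded uniformly in $k$, hence so is $|\mathcal L\psi_k|$. Since $g_k$ vanishes on $\partial K$, we have $\int_K\nabla g_k\,dx=0$ for every simplex $K$. Thus $(\nabla g_k,\nabla v)_\Omega=0$ for all $v\in V_k$, and (6) gives $S_k^*\Delta g_k=0$.

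In Case II, $\sigma_k=\sigma_k(t)$ equals one at the points $t_m$ and vanishes at distance larger than $\theta\tau_k$ from them. It satisfies $|\sigma_k'|\le C/(\theta\tau_k)$. Since $|p_k|\le2\tau_k$, the functions $\mathcal L\psi_k$ are again uniformly bounded. Now $g_k(t_m)=0$ for all $m$, and (6) gives $S_k^*\partial_tg_k=0$.

In both cases $|Q\cap\{\sigma_k\neq0\}|\le C\theta$, where quasi-uniformity is used in Case I. Moreover,
$$\varepsilon_k^{-1}S_k^*\mathcal Lg_k=-S_k^*\big((1-\sigma_k)\,\tilde b\,W_k\big),$$
with $\tilde b=\partial_tb$ in Case I and $\tilde b=\Delta b$ in Case II. Since $\tilde bW_k\rightharpoonup0$, we have $S_k^*(\tilde bW_k)\to0$ in $L^2(Q)$. Therefore
$$\limsup_{k\to\infty}\varepsilon_k^{-1}\|S_k^*\mathcal Lg_k\|\le C\|\tilde b\|_{L^\infty(Q)}\sqrt\theta .$$
We choose $\theta$ so small that this bound is at most $1/M$ and $C\theta\le\nu$. □

Next we show that neither a fixed adjoint state nor the error in the state can cancel this wave.

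**Lemma 6** *Let $\phi\in X$, $\nu>0$ and $C_0>0$. For every sufficiently large $k$ there exists $\psi\in C_c^\infty(Q)$ such that $|\{\psi\ne0\}|\le\nu$, $\|\mathcal L\psi\|_{L^\infty(Q)}\le\nu$, and*

$$\Big|\Big\{\big|\Pi_kS_k^*\big(\mathcal L(\phi+\psi)+f\big)\big|\le\mu\lambda_k\Big\}\Big|\le\nu\quad\text{whenever }\|f\|\le C_0\sqrt{\varepsilon_k}.\tag{22}$$

*Proof* Fix $b$ as in Lemma 5 with $|Q\cap\{b\ne1\}|\le\nu/2$. The number $M$ will be chosen at the end, and the constants $C$ below do not depend on it. Take $\psi_k$ from Lemma 5, and take $\delta>0$ such that $\delta\|\mathcal L\psi_k\|_{L^\infty(Q)}\le\nu$ for all $k$. We show that $\psi=\delta\psi_k$ satisfies (22) for large $k$.

Let $\{f_k\}$ be any sequence with $\|f_k\|\le C_0\sqrt{\varepsilon_k}$, and set
$$\Phi_k=\Pi_kS_k^*\big(\mathcal L(\phi+\delta\psi_k)+f_k\big),\qquad G_k=\{|\Phi_k|\le\mu\lambda_k\}.$$
It is enough to prove that $\limsup|G_k|<\nu$. Let $E=\{\phi=0\}$. Since $\Phi_k\to\phi$ in $L^2(Q)$, we have $|G_k\setminus E|\to0$.

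Let $Q_k$ be the union of the prisms that are contained in some $\ell_k$-cell $Z\subset Q$. Since $h_k\le\ell_k/M$ and $\tau_k\le\ell_k^2/M^2$, we have $|Q\setminus Q_k|\le C/M+o(1)$. We examine the three terms of $\Phi_k$ in $E\cap Q_k$.

(i) We have $\Pi_kS_k^*\mathcal L\phi=\Pi_k\phi+\varepsilon_k\Pi_ke_k(\phi)$. Let $A_k$ be the averaging operator on the intersections of the $\ell_k$-cells with $Q$. Lemmas 3(a) and 4 give
$$\varepsilon_k^{-1}\Pi_kS_k^*\mathcal L\phi-A_ke_k(\phi)\to0\quad\text{in measure on }E .$$

(ii) By (21) and Chebyshev's inequality,
$$|\varepsilon_k^{-1}\Pi_kS_k^*\mathcal L\psi_k-W_k|\le M^{-1/2}$$
outside a set of measure at most $\nu/2+C/M+o(1)$.

(iii) Apply (13) to $S^*f_k$ in each $\ell_k$-cell $Z\subset Q$ and use (5). We obtain affine functions $a_Z(x)$ with
$$\Big(\sum_Z\|S_k^*f_k-a_Z\|_Z^2\Big)^{1/2}\le CM^2\varepsilon_k\|f_k\|=o(\varepsilon_k).$$
The same bound holds for the functions $\Pi_k(S_k^*f_k-a_Z)$ on the sets $Z\cap Q_k$. On these sets we also have $|\Pi_ka_Z-a_Z|\le h_k|\nabla a_Z|$.

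Recall that $\lambda_k=o(\varepsilon_k)$, and that $\delta$ and $M$ do not depend on $k$. Let $c_Z$ be the value of $\varepsilon_kA_ke_k(\phi)$ in $Z$. By (i)–(iii), outside a set of measure at most $\nu/2+C/M+o(1)$, every point of $G_k$ belongs to a cell $Z\subset Q$ and satisfies

$$|\delta\varepsilon_kW_k+a_Z+c_Z|\le2\delta\varepsilon_kM^{-1/2}+M^{-1}\ell_k|\nabla a_Z|.\tag{23}$$

Let $\mathcal F$ be the space of functions $g=sW+c+d\cdot x$, with $\|g\|_{\mathcal F}=|s|+|c|+|d|$. When $Z$ is rescaled to the unit cell, the function inside the absolute value in (23) becomes an element $g\in\mathcal F$ with $s=\delta\varepsilon_k\neq0$ and $|d|=\ell_k|\nabla a_Z|$. Hence (23) implies $|g|\le2M^{-1/2}\|g\|_{\mathcal F}$. By (14),
$$\limsup_{k\to\infty}|G_k|\le\frac\nu2+\frac CM+|Q|\,\omega(2M^{-1/2}).$$
The right hand side is independent of $\delta$ and $\{f_k\}$, and it is smaller than $\nu$ if $M$ is large. □

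*Proof of Theorem 2* By Lemma 2, there is $C_1$ such that $\|z_k\|\le C_1\sqrt{\varepsilon_k}$ for all $k$, all targets with $\|y_d-y_d^0\|_{L^\infty(Q)}\le1$, and all discrete solutions. Put $C_0=C_1+|Q|^{1/2}$. Let $\phi_0\in X$ be the optimal adjoint state for $y_d^0$, and let $0<\nu_0\le\kappa$.

*Step 1: The adjoint state.* Suppose that $k_1<\dots<k_{j-1}$ and $\phi_{j-1}$ have been defined. Choose $\nu_j>0$ with
$$\nu_j\le2^{-j}\nu_0,\qquad\nu_j\le2^{-j}\sqrt{\varepsilon_{k_i}}\quad\text{for all }i<j .$$
Lemma 6, applied to $\phi_{j-1}$, $\nu_j$ and $C_0$, provides an index $k_j>k_{j-1}$ and a function $\psi^{j}$. We set $\phi_j=\phi_{j-1}+\psi^j$. The series $r=\sum_j\mathcal L\psi^j$ converges uniformly, so $r\in C(\bar Q)$ and $|r|\le\nu_0$. Consequently $\phi_j$ converges in $X$ to $\bar\varphi:=\phi_0+S^*r$.

*Step 2: The control and the target.* Define $\bar u=\alpha$ in $\{\bar\varphi>0\}$, $\bar u=\beta$ in $\{\bar\varphi<0\}$, and $\bar u=\bar u^0$ elsewhere. Outside $\bigcup_j\{\psi^j\ne0\}$ we have $\bar\varphi=\phi_0$, and hence $\bar u=\bar u^0$ a.e. by (9). Thus $|\{\bar u\ne\bar u^0\}|\le\nu_0$.

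Put $y_d=y_{\bar u}-\mathcal L\bar\varphi$. By (9), $\bar u$ is the optimal control for this target and $\bar\varphi$ is its adjoint state. Moreover,
$$y_d-y_d^0=S(\bar u-\bar u^0)-r\in C(\bar Q),\qquad\|y_d-y_d^0\|_{L^\infty(Q)}\le C\nu_0^{1/3}+\nu_0 .$$
We fix $\nu_0$ from the beginning so that the last bound is at most $\min\{1,\kappa\}$.

*Step 3: The discrete controls.* For $k=k_j$ we have
$$\varphi_k=S_k^*(\mathcal L\phi_j+f),\qquad f=z_k+\sum_{i>j}\mathcal L\psi^i,\qquad\|f\|\le C_0\sqrt{\varepsilon_k}.$$
From (12) and (22) we deduce that $|\{\alpha<u_{k_j}<\beta\}|\le\nu_j\to0$. Hence $\int_Q(\beta-u_{k_j})(u_{k_j}-\alpha)\to0$, and (16) with $G=Q$ completes the proof of (4). □

## 5 An Example with Polynomial Data

The perturbation in Theorem 2 is only asserted to be continuous, and (4) holds along a subsequence. The following example has polynomial data and a constant optimal control, and it concerns the whole sequence. Let
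$$\Omega=(0,1),\qquad\alpha=0,\quad\beta=4,\qquad y_0(x)=y_d(x,t)=q(x):=x(1-x).$$
Then $\bar u\equiv2$.

Let $\gamma\in(1,2)$ be the solution of $\gamma^3=3\gamma+1$, and let $a=1/((2+\gamma)k)$. To construct $\mathcal T_k$, we divide each interval $[i/k,(i+1)/k]$ into three elements of lengths $a$, $\gamma a$ and $a$, in this order. Thus $h_k=\gamma a$. The time steps $\tau_k\to0$ are arbitrary.

**Theorem 3** *In this example, $u_k\to\bar u$ in $L^2(Q)$ if and only if $\lambda_k/h_k^4\to+\infty$. If $\lambda_k=O(h_k^4)$, in particular if $\lambda_k=0$, then $\liminf_{k\to\infty}\|u_k-\bar u\|>0$ for every choice of the discrete solutions.*

*Proof* Let $c_k\in V_k$ vanish at the nodes $i/k$ and equal $a^2/2$ at the other nodes. Let $s_k=-1$ on the short elements and $s_k=2/\gamma$ on the long ones. Then $2+s_k\in\mathbb K$. Moreover, $s_k\rightharpoonup0$, because $s_k$ has mean zero on each period. If $q_k\in V_k$ is the nodal interpolant of $q$, we have

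$$(c_k,v)_\Omega=(q-q_k,v)_\Omega,\qquad(c_k',v')_\Omega=(s_k,v)_\Omega\qquad\forall v\in V_k.\tag{24}$$

It suffices to check this for the nodal basis functions. At an interior node $i/k$, both sides of the first identity equal $a^3/6$, and both sides of the second equal $-a$. At the other interior nodes, the two sides of the first identity are $(2+3\gamma)a^3/12$ and $(1+\gamma^3)a^3/12$, which coincide by the choice of $\gamma$. There, both sides of the second identity equal $a/2$.

By (24), $q_k+c_k$ is the $L^2(\Omega)$ projection of $q$ onto $V_k$. Since $(q_k',v')_\Omega=(2,v)_\Omega$ for $v\in V_k$, scheme (2) gives $y_k(2+s_k)=q_k+c_k$ at all time steps. Therefore, up to a constant, the objective of $(\mathrm P_k)$ is

$$\frac12\|S_k(u-2-s_k)\|^2+\frac{\lambda_k}2\|u\|^2.\tag{25}$$

Suppose that, along a subsequence, $\lambda_k=O(h_k^4)$ and $u_k\to2$ in $L^2(Q)$. Put $d_k=S_k(u_k-2-s_k)$. Testing the optimality condition for (25) with $2+s_k$, we find
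$$\|d_k\|^2\le\lambda_k(u_k,2+s_k-u_k)=o(h_k^4).$$
On $I_m$ define
$$\xi_k=a^{-2}(T-t_{m-1})\,c_k,\qquad f_k=a^{-2}\big(c_k+(T-t_{m-1})s_k\big).$$
By (6) and (24), $\xi_k=S_k^*f_k$. The functions $\xi_k$ are uniformly bounded and $\|f_k\|\le Ch_k^{-2}$. Hence
$$(s_k,\xi_k)=(u_k-2,\xi_k)-(d_k,f_k)\to0 .$$
On the other hand, (24) gives
$$(s_k,\xi_k)\ge\frac{T^2}{2a^2}\|c_k'\|_\Omega^2=\frac{T^2}{4(2+\gamma)}.$$
This contradiction proves the second assertion and the necessity in the first.

Conversely, let $\lambda_k/h_k^4\to+\infty$. The function $S_ks_k-c_k$ solves (2) with zero right hand side and initial datum $-c_k$. The scheme is contractive in $L^2(\Omega)$, so $\|S_ks_k\|\le2\sqrt T\,\|c_k\|_\Omega\le Ch_k^2$. Comparing the values of (25) at $u_k$ and at $\bar u$, we get
$$\|u_k\|^2\le\|\bar u\|^2+Ch_k^4/\lambda_k .$$
Together with the weak convergence from Lemma 2, this gives $u_k\to\bar u$ in $L^2(Q)$. □
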